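# Robustness margins of interval maps: polynomial time for piecewise affine maps, randomized polynomial time for piecewise polynomial maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reachability in a dynamical system that tolerates perturbations of size $2^{-n}$ can be decided in space polynomial in $n$. Piecewise affine maps of the plane attain this bound. We prove that in dimension one the same precision costs only time.

Consider a map of an interval given by finitely many rational polynomial pieces, possibly discontinuous and non-injective. Fix an initial point and a set of forbidden behaviours, given by a deterministic parity automaton. The *robustness margin* is the infimum of the sizes of additive perturbations that make a forbidden behaviour possible. We compute it to within $2^{-n}$, in time polynomial in $n$ and in the size of the data. The algorithm is deterministic for piecewise affine maps, and randomized with bounded error in general. It assumes neither hyperbolicity nor a bounded time horizon.

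Consequently, polynomially robust reachability is PTIME-complete for one-dimensional piecewise affine maps given as input, and is in BPP for piecewise polynomial ones. In contrast, asking whether a perturbed trajectory can be in the target at a prescribed time is NP-hard.

## I. Introduction

Reachability is undecidable for piecewise affine maps (PAMs) of the plane [KCG94]. It becomes decidable when small perturbations do not change the answer [Frä99, AB01]. Blanc and Bournez [BB23] made this quantitative: if perturbations $2^{-p}$ are tolerated, with $p$ polynomial in the data, then reachability is in PSPACE, and PAMs attain this bound.

*Motivation related to verification.* That upper bound comes from searching a grid with exponentially many vertices. One would like to know for which systems the search can be avoided, and to compute the tolerated perturbation rather than assume it.

Dimension one is the first case to settle. The decidability of exact reachability for one-dimensional PAMs was raised in [KCG94], and has been established in special cases [BKP18, GKO23]. For the robust problem on general one-dimensional PAMs, we know of no published bound better than PSPACE.

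*Motivation related to models of computation.* The thesis of [BB23] is that precision measures space. It has since been developed for differential equations and in completeness results [BB24, Bla26, Bou26], and it has a counterpart for random noise [BSR15]. A single real variable known to within $2^{-n}$ holds $n$ bits, and its orbit can run for exponentially many steps. Can a simple map use these bits as memory? We show that, under perturbation, one-dimensional PAMs can do no more than polynomial time computation.

*Related work and main results.* Our main result, Theorem 3, approximates the robustness margin of any ω-regular property, given by a deterministic parity automaton, of a piecewise polynomial interval map. It runs in deterministic polynomial time for PAMs and in randomized polynomial time in general. It concerns all perturbed trajectories at once, at any level of perturbation, and covers liveness as well as safety.

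The closest algorithms with an exponential time horizon deal with piecewise *isometries* on integer data, without perturbation. These are orbit counting by Agol, Hass and Thurston [AHT06], and Eppstein's iteration of interval exchanges [Epp21], which builds on [EN13]. For continuous one-dimensional PAMs, [BCCW26] gives a polynomial algorithm when the horizon is written in unary.

Our starting point is that a perturbed point spreads into an interval, all of whose points share an itinerary until a breakpoint cuts it. If two of its images overlap, this itinerary is periodic. Otherwise only polynomially many images can be close to a breakpoint, relative to their length. Sections IV to VI use this dichotomy to find the next cut. Section VII deduces an abstraction of polynomial size, and Section VIII decides it. Section IX gives consequences and lower bounds.

Several ingredients are classical. Following intervals that end at a breakpoint comes from Hofbauer's Markov extension [Hof79]. Bounding distortion along disjoint intervals goes back to Denjoy and Schwartz (see [dMvS93]). Hitting long paths with random points is an idea of [UY91]. Accelerating cycles of monotone maps is in the spirit of [AS80, ASY07].

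*Preliminaries.* We write $|J|$ for the length of an interval. Polynomials are given by the list of all their coefficients, and their complex roots can be approximated in polynomial time [Pan02]. "Polynomially many" refers to the size of the input plus $n$.

## II. About compressed words

Words are indexed from $0$, and $w[s,t)$ is the factor in positions $s,\dots,t-1$. All words are stored as *straight-line programs*. These are grammars with rules $X\to a$ or $X\to X'X''$, where $X'$ and $X''$ are defined before $X$.

**Lemma 1** (Operations on compressed words; see [Loh12]). *In polynomial time one can form concatenations, factors and powers with binary exponents, and list the letters of a word. One can also test equality [Pla94] and compute the least period [Lif07]. A factor of a nonterminal $X\to X'X''$ of height $h$ is a product of at most $2h$ earlier nonterminals.*

Taking a factor does not increase the height, and an $m$-th power increases it by $O(\log m)$. Polynomially many operations therefore produce programs of polynomial size. We also use the theorem of Fine and Wilf [FW65]: a word of length at least $p+q$ with periods $p$ and $q$ has period $\gcd(p,q)$.

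Put $\ell_0=1$ and $\ell_{j+1}=\ell_j+\lceil \ell_j/2\rceil$. *Block $j$* of a word $w$ of length $L$ is the set of positions $s$ with $\ell_j\le L-s<\ell_{j+1}$. There are $O(\log L)$ blocks, and two positions of block $j$ differ by less than $\ell_j/2$.

Let $p_j$ be the least period of the suffix of length $\ell_j$. Let $s_j$ be the least position such that $w[s_j,L)$ has period $p_j$. Block $j$ is *periodic* if $p_j<\ell_j/2$. All these data are computable in polynomial time.

## III. One-dimensional dynamical systems

**Definition 2** (System, margin). A *piecewise polynomial system* is a partial map $f$ from $[0,1]$ to $[0,1]$. It is given by finitely many disjoint intervals with rational endpoints, its *pieces*, and a rational polynomial on each. It is a *PAM* if all degrees are at most one.

An *$\varepsilon$-trajectory* is a sequence with $|x_{t+1}-f(x_t)|\le\varepsilon$. Its *itinerary* is the sequence of pieces that it visits. Let $\mathcal A$ be a deterministic automaton reading itineraries, which accepts when the largest priority seen infinitely often is even. For rational $x$ in the domain of $f$, the *margin* is
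$$\operatorname{mar}(f,x,\mathcal A)=\inf\big(\{1\}\cup\{\varepsilon:\ \mathcal A\text{ accepts some infinite }\varepsilon\text{-trajectory from }x\}\big).$$

Reachability of an interval $Y$ is a special case: make $Y$ a piece, mapped to one of its points, and accept once it is visited.

**Theorem 3** (Margins in polynomial time). *Given $f$, $x$, $\mathcal A$ and $n$, one can compute $\operatorname{mar}(f,x,\mathcal A)$ to within $2^{-n}$, in time polynomial in $n$ and in the sizes of $f$, $x$ and $\mathcal A$. The algorithm is deterministic for PAMs. In general it is randomized, with error probability at most $2^{-n}$.*

Put $\eta=2^{-n}$, $T=4/\eta^2$ and $\mu=1/1000$. A *normal system* consists of the following data.

- Nondegenerate closed rational intervals $I_a\subseteq[0,1]$ with disjoint interiors, called *cells* and indexed by letters. Each has a positive priority. One of them, the *start cell*, is disjoint from the others.
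- Nondecreasing polynomial maps $f_a:I_a\to[0,1]$.
- Rationals $\omega_a\ge0$ with $\omega_a|I_a|\le\mu/2$ and
$$|f_a''|\le\omega_a|f_a'|\quad\text{on the complex }10|I_a|\text{-neighbourhood of }I_a.\tag{1}$$

Let $\nu$ be the measure with density $\omega_a$ on $I_a$, and let $V$ be its total mass. A *trajectory at level $e$* with itinerary $a_0a_1\cdots$ satisfies $x_t\in I_{a_t}$ and $|x_{t+1}-f_{a_t}(x_t)|\le e$. The last point of a finite trajectory need not lie in a cell. An infinite trajectory is *accepting* if it begins in the start cell and the largest priority seen infinitely often is even.

**Lemma 4** (Normal form). *In polynomial time one can build a normal system and an integer $R\ge2$ with the following property. If $e^*$ is the infimum of the levels of accepting trajectories, then $\min(1,Re^*)$ is within $O(\eta)$ of the margin. Both $R$ and $V$ are polynomially bounded, and $V=0$ for a PAM.*

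*Proof.* Let $\Lambda\ge1$ be a Lipschitz constant of the polynomials on $[0,1]$. Choose $\delta\le\eta/\Lambda$ below a third of every positive distance between endpoints of pieces. Replace each one-point piece by its $\delta$-neighbourhood, carrying a constant map. Close the other pieces and shorten them by $\delta$ at both ends. Moving each point to the nearest point of the corresponding piece shows that the margin changes by $O(\eta)$.

On a piece of degree $d\ge2$, bisect an interval $I$ as long as $|I|>\eta/\Lambda$ and a root of $f'$ is within about $2(d+10)|I|$ of it. Only $O(d^2)$ intervals are bisected at each scale.

On the leaves of length at most $\eta/\Lambda$, replace $f$ by one of its values. On the other leaves, $f''/f'$ is a sum of $d-1$ terms $1/(z-z_i)$, so (1) holds with $\omega=1/|I|$. Cut these leaves into $2/\mu$ equal parts. Affine cells get $\omega=0$.

Now take two copies of the interval for each state of $\mathcal A$, one of them reversed. Send each cell to a copy of the successor state, choosing the copy that makes the map nondecreasing. Add a start cell, mapped constantly to the point representing $f(x)$. Lay all copies at mutual distance $3$, rescale by $1/R$ into $[0,1]$, and add $2$ to the priorities. ∎

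Until the end of Section VIII we fix a normal system and a rational $\varepsilon$ with $10\eta\le\varepsilon\le1/2$.

## IV. Perturbed images of intervals

For a closed interval $J$, put $F_a^e(J)=f_a(J)+[-e,e]$ if $J\subseteq I_a$, and $F^e_a(J)=\mathbb R$ otherwise. Extend this to words by composition, first letter first.

We say that $J$ *follows $w$ at level $e$* if $F_w^e(J)\neq\mathbb R$. Its *images* are the intervals $F^e_{w[0,t)}(J)$. Of two words that a nondegenerate interval follows, one is a prefix of the other. If $[x,y]$ follows $w$, then $F^e_w([x,y])=[w^-(x),w^+(y)]$, where $w^\pm$ is the composition of the maps $f_{w_t}\pm e$.

Two intervals *overlap* if they have a common interior point. Unless a level is specified, $J_t$ denotes the image at level $\varepsilon$. The *multiplicity* of $(J,w)$ is the largest number of the $J_t$, $t<|w|$, that share an interior point. The *mass* of a sequence of intervals is the sum of their $\nu$-measures. For images along $w$ the sum is over $t<|w|$.

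Let $M=O(n)$ be twice the number of blocks of a word of length $T$.

**Lemma 5** (Overlap ⇒ periodicity). *Let $J$ follow $w$ at a level $e>0$, with images $J_t$ at that level. Suppose that $J_s$ and $J_{s+q}$ overlap, where $s<s+q<|w|$.*

1. *Every extension of $w$ that $J$ follows at level $e$ has period $q$ from position $s$ on.*
2. *If $s$ and $s+q$ lie in block $j$, then this block is periodic, $p_j$ divides $q$, and $s\ge s_j$. Moreover item 1 holds with period $p_j$, and $J_t$ overlaps $J_{t+p_j}$ for $s\le t\le|w|-p_j$.*

*Proof.* Overlapping images lie in the same cell, and their next images overlap. This gives item 1.

In item 2, the suffix of length $\ell_j$ has periods $p_j\le q<\ell_j/2$, so $p_j$ divides $q$ by Fine and Wilf. A word of period $q$ that contains a factor of length $q$ and period $p_j$ then has period $p_j$.

It remains to show that $J_s$ overlaps $J_{s+p_j}$. Suppose instead that $J_{s+p_j}$ lies to the right of $J_s$; the other case is symmetric. The left endpoints of the $J_{s+ip_j}$ form an orbit of one nondecreasing map, so they do not decrease. Then $J_{s+q}$ does not overlap $J_s$, a contradiction. ∎

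**Lemma 6** (Distortion). *Let a nondegenerate $J$ follow $w$ at level $\varepsilon$ with mass at most $\mu$. Let $K_t\supseteq J_t$ be intervals such that $|K_0|\le2|J_0|$ and*
$$|K_{t+1}|\le(1+\gamma_t)\big(|f_{w_t}(K_t\cap I_{w_t})|+4\varepsilon\big),$$
*where $\gamma_t\ge0$ and $\sum\gamma_t\le1/10$. Then $|K_t|\le3|J_t|$ for all $t\le|w|$.*

*Proof.* Suppose that $|K_t|\le\rho|J_t|$ with $2\le\rho\le3$. By (1) and the mean value theorem,
$$|f_{w_t}(K_t\cap I_{w_t})|\le\rho\exp(3\nu(J_t))\,|f_{w_t}(J_t)|.$$
Since $|J_{t+1}|=|f_{w_t}(J_t)|+2\varepsilon$, one step multiplies $\rho$ by at most $(1+\gamma_t)\exp(3\nu(J_t))$. Finally $2\exp(1/10+3\mu)<3$. ∎

**Lemma 7** (Stability). *Let $D_0,\dots,D_\ell$ be intervals. For $t<\ell$, assume $D_t\subseteq I_{w_t}$ and $|D_{t+1}|\ge|f_{w_t}(D_t)|$, and assume that these $D_t$ have mass at most $1/100$. Let $x_t\in D_t$ satisfy $x_{t+1}=f_{w_t}(x_t)+e_t$. Let complex numbers $z_t$ satisfy*
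$$|z_0-x_0|\le\rho_0|D_0|,\qquad |z_{t+1}-f_{w_t}(z_t)-e_t|\le\rho_{t+1}|D_{t+1}|,\qquad \rho:=\textstyle\sum\rho_t\le4 .$$
*Then $|z_\ell-x_\ell|\le\frac54\rho|D_\ell|$.*

*Proof.* If $|z_t-x_t|\le r|D_t|$ with $r\le5$, then (1) gives
$$|f_{w_t}(z_t)-f_{w_t}(x_t)|\le r\exp(6\nu(D_t))\,|f_{w_t}(D_t)|.$$
Conclude by induction, using $\exp(6/100)<5/4$. ∎

In our applications $|D_\ell|\le3$, and we use two consequences.

- **(S1)** If $\ell\le T$ and $|D_t|\ge\eta$ for $t\ge1$, then errors at most $\delta\le\eta/T$ per step change $x_\ell$ by at most $4T\delta/\eta$.
- **(S2)** The polynomial $x_0\mapsto x_\ell$ has bounded oscillation on the complex disc of radius $4|D_0|$ about the midpoint of $D_0$. Its values to within $\zeta$ at $B$ Chebyshev nodes therefore give a polynomial within $O(B\zeta+2^{-B})$ of it on $D_0$ [Tre13, Theorems 8.2 and 15.2].

Subdividing cells changes neither the trajectories nor their acceptance. The next lemma is our only use of randomness.

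**Lemma 8** (Random cuts). *Subdivide the cells at polynomially many random points, none if $V=0$. With probability at least $1-2^{-2n}$, the following holds. Whenever $J$ follows a word $w$ with $|w|\le T$ at a level $e\in[\varepsilon,\varepsilon+2\eta]$, and $(J,w)$ has multiplicity at most $M$, the images at level $e$ have mass at most $\mu$.*

*Proof.* Consider an interval $J'$ with endpoints in $\eta\mathbb Z$, and a word of length at most $T$ that it follows at level $\varepsilon$ before the subdivision. Let $U$ be the union of the interiors of its images along that word. There are $2^{O(n)}$ such sets, each a union of at most $T$ intervals.

Draw $O(MVn/\mu)$ points from a fine rational discretization of $\nu/V$. By the union bound, with the stated probability they hit every $U$ with $\nu(U)\ge\mu/(6M)$.

Now let $J$ and $w$ be as in the statement. Since $|J_1|\ge20\eta$, it contains a grid interval $J'$ at least half as long as $F^e_{w_0}(J)$. The images of $J'$ have no new cut in their interiors, and they have multiplicity at most $M$. Their mass is thus at most $\mu/6$. By Lemma 6, the level-$e$ images of $F^e_{w_0}(J)$ have mass at most $\mu/2$. The interval $J$ itself adds at most $\mu/2$. ∎

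We assume this property from now on. Let $k$ be the resulting number of cells, and put $N=24Mk(n+1)$.

**Lemma 9** (Few close approaches). *Let $|J|\ge\eta$, and let $(J,w)$ have multiplicity at most $M$. There are at most $N$ times $t<|w|$ at which $J_t$ is within distance $2|J_t|$ of an endpoint of a cell.*

*Proof.* Fix an endpoint $c$ and one of $n+1$ classes of lengths $[\lambda,2\lambda)$. The corresponding $J_t$ lie in $[c-6\lambda,c+6\lambda]$, so there are at most $12M$ of them. ∎

## V. Evaluating compressed itineraries

**Lemma 10** (Iterating one polynomial). *Let $\phi$ be nondecreasing on a rational interval $D\subseteq[0,1]$, and let $g$ be a rational polynomial with $|g-\phi|\le\delta$ on $D$. Given $x_0\in D$ and $m$ in binary, one can compute in polynomial time the last term of a sequence $x_0,\dots,x_{m'}$ such that:*

- *$m'\le m$, and either $m'=m$ or $x_{m'}\notin D$;*
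- *$x_i\in D$ and $|x_{i+1}-\phi(x_i)|\le5\delta$ for $i<m'$.*

*Proof.* Let $h(z)=g(z)-z$, of degree at most $d\ge1$, and let $y$ be the current point. If $|h(y)|\le4\delta$, continue with the constant sequence. By symmetry, assume $h(y)>4\delta$.

Let $Z$ consist of the complex roots of $h$ and the endpoints of $D$. If $y$ is within about $\delta$ of $Z$, put $\rho=0$. Otherwise choose $\rho\le\operatorname{dist}(y,Z)/(10d)\le2\rho$. Factoring $h$ shows that $|h(z)/h(y)-1|\le1/9$ on the disc of radius $\rho$ about $y$.

Put $L=\lfloor\rho/(16h(y))\rfloor$. If $L\le1$, make one step of $g$. Otherwise make $L$ steps, or the remaining number of steps if that is smaller. These steps stay in the disc and in $D$. In both cases round the result by at most $\delta$.

To make $L$ steps at once, let $\Delta\psi=\psi\circ g-\psi$, and use Newton's formula
$$g^L(y)=y+\sum_{i=1}^{L}\binom Li(\Delta^i\mathrm{id})(y).$$
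Let $H\le\frac{10}9h(y)$ bound $|h|$ on the disc. Cauchy's estimate, applied on $i$ discs with radii decreasing by $\rho/i$, gives $|\Delta^i\mathrm{id}(y)|\le\rho(2Hi/\rho)^i$. Since $\binom Li\le(3L/i)^i$, the $i$-th term is at most $\rho2^{-i}$. So $O(\log1/\delta)$ terms suffice. They depend only on that many iterates of $y$, computed with polynomially many bits.

The direction never reverses. After a single step to $y'\in D$, monotonicity of $\phi$ gives $h(y')\ge-3\delta$. After a long move, $h$ is still positive. Every move but the last advances by $\Omega(\max(\delta,\operatorname{dist}(y,Z)/d))$. As $Z$ has at most $d+2$ points, there are $O(d^2\log1/\delta)$ moves. ∎

**Proposition 11** (Evaluation). *Given $w$ with $|w|\le T$, a rational interval $J$, a level $e\in[\varepsilon,\varepsilon+2\eta]$ and $\theta>0$, one can compute $\hat J$, a rational interval or $\mathbb R$, such that*
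$$F^e_w(J)\subseteq\hat J\subseteq F_w^{e+\theta}(J).$$
*The time is polynomial in the size of the data and in $\log1/\theta$.*

*Proof.* Call $z$ *$\delta$-safe* for a word if $[z-\delta,z+\delta]$ follows it at level $e+2\delta$. A *$\delta$-chart* for a pair of words $(u,v)$ consists of:

- a rational interval $D$, possibly empty, that follows $u$ at level $e$ and contains all $\delta$-safe points for $uv$;
- polynomials within $\delta/20$ of $u^+$ and $u^-$ on $D$.

A *$\delta$-evaluator* for a word is a factorization $u_1^{m_1}\cdots u_l^{m_l}$ of it, with a chart for each $(u_i,v_i)$, where every copy of $u_i$ is followed in the word by $v_i$. Evaluators can be concatenated, and they remain valid when $\delta$ increases. A single letter has an exact chart. If some domain is empty, then no point is safe. We assume below that none is.

*Traces.* The *upper trace* from a point makes one step $x\mapsto x'\in u_i^+(x)+[\delta/2,\delta]$ for each copy of $u_i$. It stops if $x$ is outside the domain of the next chart, and it raises an *alarm* if $x$ is above that domain. Lower traces are symmetric. *Tight* traces use $[0,\delta/2]$ instead of $[\delta/2,\delta]$. By Lemma 10, the outcome of a trace is computable in polynomial time.

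*Claim 1.* Let $x\le y$. If neither the lower trace from $x$ nor the upper trace from $y$ raises an alarm, then neither stops, $[x,y]$ follows the word at level $e$, and the two traces enclose its images.

Indeed, the lower trace stays below the upper one, so the first exit from a domain would be an alarm. The rest follows by induction.

*Claim 2.* Let $z$ be $\delta$-safe, and let $B_t$ be the right endpoints of the images of $[z-\delta,z+\delta]$ at level $e+2\delta$. The upper trace from any $x\le z$ stays at or below $B_t-\delta$ and raises no alarm. The symmetric statement holds for lower traces.

Indeed, $B_t-\delta$ is safe for the remaining word, so it lies in the next domain. Moreover $u^+(B_t-\delta)+\delta\le B_{t+|u|}-\delta$.

*Building a chart.* Suppose that we have $\delta$-evaluators for $u$ and $v$. Suppose also that every interval following $uv$ at level $e$ has multiplicity at most $M$ along $u$.

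By bisection, find $y$ whose upper trace along $uv$ raises no alarm, while that of some point of $(y,y+\delta]$ does. Find $x$ symmetrically. Put $D=[x,y]$ if $x\le y$, and $D=\emptyset$ otherwise. By Claim 2, $D$ contains every $2\delta$-safe point. By Claim 1, it follows $uv$. By Lemma 8, its images along $u$ have mass at most $\mu$.

A tight trace from a point of $D$ stays between the lower trace from $x$ and the upper trace from $y$, so it does not stop. By (S1) it computes $u^\pm$ to within $4T\delta/\eta$. By (S2) we obtain a $\Gamma\delta$-chart for $(u,v)$, where $\Gamma=O(T\eta^{-1}\log(1/\delta))$.

*Building an evaluator for a nonterminal $X$.* By Lemma 1, every factor of $X$ has an evaluator made of those of earlier nonterminals. We refactor $X$ so that it needs only $O(n)$ charts.

Write each periodic block $j$ as $u\,v^m v'$, where $u$ is the part before $s_j$, $|v|=p_j$ and $|v'|<p_j$. For a non-periodic block, let $u$ be the whole block. Build charts for $u$ and for $v'$, each paired with the rest of $X$. The multiplicities are at most one by Lemma 5.

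If $m\ge1$, also build a chart for $(v,v)$. Each copy of $v$ is followed by another, because at least $\ell_j-1\ge p_j$ letters follow the block. If an interval following $vv$ had two overlapping images along the first $v$, then Lemma 5 and Fine and Wilf would make $v$ a proper power. This contradicts the minimality of $p_j$.

Each nonterminal multiplies $\delta$ by $\Gamma$. Starting with polynomially many bits, we thus obtain a $\theta/4$-evaluator for $w[1,|w|)$. Compute $F^e_{w_0}(J)$ exactly and run the traces from its endpoints. Output $\mathbb R$ if this first image is $\mathbb R$, a domain is empty, or an alarm is raised. Claims 1 and 2 give the two inclusions. ∎

Let $K_w(J)$ be the set of endpoints of the trajectories from $J$ at level $\varepsilon+2\eta$ with itinerary $w$. It is an interval. An *enclosure* of $(J,w)$ is a bounded rational interval $\hat J$ such that
$$F^{\varepsilon+\eta}_w(J)\subseteq\hat J\subseteq K_w(J).$$

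**Corollary 12** (Procedure FOLLOW). *Given $J$ and $w$ with $|w|\le T$, one can compute in polynomial time $t\le|w|$ and an enclosure $\hat J$ of $(J,w[0,t))$, such that $t=|w|$ or $\hat J\not\subseteq I_{w_t}$.*

*Proof.* Let $\tau(e)$ be the length of the longest prefix of $w$ that $J$ follows at level $e$. It is nonincreasing in $e$. Maintain an interval of levels, initially $[\varepsilon+\eta,\varepsilon+2\eta]$, and an interval of integers containing the values of $\tau$ on it.

Let $t$ be the middle integer, rounded up. Evaluate $w[0,t)$ at one third of the interval of levels, with $\theta$ equal to a third of its length. This shows either $\tau\ge t$ on the lower third, or $\tau<t$ on the upper third. After $O(n)$ rounds, $\tau$ is constant on some $[e_1,e_2]$. Evaluate that prefix with $e=e_1$ and $\theta=e_2-e_1$. ∎

## VI. Following an interval until it is cut

In this section, "follows" refers to level $\varepsilon+\eta$, and $F=F^{\varepsilon+\eta}$.

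**Definition 13** (Report). A *long report* on $J$ is a word of length $T$ that $J$ follows. A *short report* is a shorter word $w$, with an enclosure of $(J,w)$ that is contained in no cell.

**Theorem 14** (Reports in polynomial time). *A report on a given rational interval $J$ with $|J|\ge\eta$ can be computed in polynomial time.*

*Proof.* Put $\gamma=1/(10(N+2))$. The *standard intervals* of a cell $I$ are $I$ and its subintervals that contain one of its endpoints and have length $|I|(1+\gamma)^{-i}\ge\eta$, for an integer $i$. There are polynomially many. Assume first that reports on them are available.

*Halving an interval.* Let $J\subseteq J'$ lie in a cell, with $|J'|\le2|J|$, and let $u$ be the word of a report on $J'$. Start with $w$ empty, $\hat J=J$ and $S=J'$, and repeat the following round.

1. If $|wu|\ge T$, return the prefix of $wu$ of length $T$. Otherwise run FOLLOW on $(\hat J,u)$, append the resulting prefix to $w$, and update $\hat J$. If $\hat J$ lies in no cell, return $(w,\hat J)$.
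2. For each block $j$ of $w$, extend $w$ to length $T$ with period $p_j$, and run FOLLOW on $J$ and this word. If the result is a report, return it.
3. Let $S$ be a shortest standard interval containing $\hat J$, and let $u$ be the word of its report.

Throughout, $\hat J$ is an enclosure of $(J,w)$. At the start of a round it lies in $S$, so it follows $u$. Hence if FOLLOW stops before the end of $u$, its output lies in no cell. Every answer is therefore a report.

Suppose that $(J,w)$ has multiplicity greater than $M$ at step 2. Two images in some block $j$ then overlap. By Lemma 5, every word of length at most $T$ that $J$ follows is a prefix of the $j$-th extension, so FOLLOW returns a report. Thus at step 3 the multiplicity is at most $M$, and the mass is at most $\mu$ by Lemma 8.

At step 3, the previous report, on $S$, was short. So $K_u(S)$ lies in no cell, and it contains the new $\hat J$. It therefore contains an endpoint of the cell of $\hat J$, and the new $S$ has length at most $(1+\gamma)|K_u(S)|$.

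Apply Lemma 6 to the sets reachable from the successive intervals $S$. During the first $N+2$ rounds, each new $S$ has length at most $3|J_{|w|}|$. It contains $J_{|w|}$ and an endpoint of a cell, and $|w|$ increases in each round. By Lemma 9, the procedure stops within $N+2$ rounds.

*Arbitrary intervals.* If $J$ lies in no cell, the empty word is a report. Otherwise, go from the cell of $J$ down to $J$ by at most $n$ halvings.

*Standard intervals.* For a standard $S\subseteq I_a$, compute a report on $F_a(S)$, prefix it with $a$, and truncate it to length $T$ if necessary. Requests for reports on standard intervals are treated recursively, and the answers are stored.

Each request made while treating $S$ concerns some $S'\supseteq F_v(S)$, for a known nonempty word $v$ that $S$ follows. If $S'$ is already being treated, concatenate these words along the chain of pending requests. This gives a nonempty $v$ with $F_v(S')\subseteq S'$. Then $S'$ follows all powers of $v$, which answers the request with a long report. So each standard interval is treated once. ∎

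**Lemma 15** (Long reports). *If $w$ is a long report on $J$, then $J$ follows an infinite word at level $\varepsilon$. The letters that occur infinitely often in this word are those of the second half of $w$.*

*Proof.* Two of the images at times $1,\dots,1/\eta$ overlap. So $w$ has some period $p$ from some position $s\ge1$ on, with $s+p\le1/\eta$. Let $w^\infty$ be its periodic extension.

Suppose that a trajectory from $J$ at level $\varepsilon$ runs along $w^\infty$ and then lands outside the next cell of $w^\infty$. Classify its earlier times $t\ge s$ by $t\bmod p$ and by the interval of the grid $\eta\mathbb Z$ containing $x_t$. On entering a class, jump to the last point of the trajectory in that class. This gives a trajectory at level $\varepsilon+\eta$ that lands outside the next cell before time $s+p(1/\eta+1)+1<T$. This contradicts the report. ∎

A short report may end with a long periodic stretch, along which the images overlap. The union of these images can be recorded at once.

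**Lemma 16** (Shortening). *From a short report $(W,\hat J)$ on $J$, one can compute in polynomial time a prefix $w$ of $W$ and an interval $E$ such that:*

- *$(J,w)$ has multiplicity at most $M$;*
- *$E$ contains $F^\varepsilon_w(J)$ and lies in no cell;*
- *each point of $E$ ends a trajectory from $J$ at level $\varepsilon+2\eta$, whose itinerary is a prefix of $W$ with the same set of letters as $w$.*

*Proof.* Let $L=|W|$. For any $t$, Proposition 11 gives $\tilde J_t$ with $J_t\subseteq\tilde J_t\subseteq F_{W[0,t)}(J)$.

For a periodic block $j$, write $p=p_j$. Call $t\equiv L\pmod p$ *linked* if $s_j+p\le t\le L$ and $\tilde J_{t-p}$ meets $\tilde J_t$. By bisection, find $t_j$ that is linked or equal to $L$, and such that $t_j-p$ is not linked. Let $t$ be the least of $L$ and the $t_j$, and put $w=W[0,t)$.

Suppose that three images in block $j$, before time $t$, have a common interior point. By Lemma 5, the first of these times lies in $[s_j,t_j-2p)$, and then $t_j-p$ is linked. This is impossible, so the multiplicity is at most $M$.

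If $t=L$, take $E=\hat J$. Otherwise $t$ is linked for some block. Among the level-$(\varepsilon+\eta)$ images at times $t-p,t,t+p,\dots,L$, the first two meet, and hence so do any two consecutive ones. The images at times $t,\dots,L$ and $\hat J$ therefore have an interval as their union. Let $E$ be the convex hull of $\tilde J_t$ and $\hat J$. It lies in that union. Since $w$ contains a full period, the itineraries involved have the same letters as $w$. ∎

## VII. An abstraction of polynomial size

**Definition 17** (Rule system). A *rule system* has finitely many nodes and rules. A rule has a source $q$, a target $q'$, a priority, a rational *range* $[\alpha,\beta]$ with $\alpha\ge0$, and a nondecreasing function $\phi$ on that range. It is *constant* if $\alpha=\beta$.

A *vertex* is a pair $(q,r)$ with $r\ge0$. With *slack* $s$, the rule allows the step $(q,r)\to(q',r')$ whenever
$$r\ge\alpha\quad\text{and}\quad r'\le\phi(\min(r,\beta))+s.$$
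A path from $(q,r)$ may begin at any $(q,r')$ with $r'\le r$. An infinite path from the initial vertex is *accepting* if the largest priority used infinitely often is even.

Our rule systems have three further properties.

- **(P1)** The ranges of the non-constant rules with a given source have disjoint interiors.
- **(P2)** Each $\phi$ has a Lipschitz constant with polynomially many bits, and is computable to any precision in polynomial time.
- **(P3)** A simple cycle of non-constant rules has at most $2k$ rules. Up to a reflection of the line, each of their functions is a composition of maps $f_a$ and translations. Along this composition, the images of the range have mass at most $5\mu/(2k)$.

**Theorem 18** (Abstraction). *In polynomial time one can build a rule system satisfying (P1)–(P3) such that, with $\sigma=\eta/k$:*

1. *an accepting trajectory at a level below $\varepsilon$ yields an accepting path with slack $0$;*
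2. *an accepting path with slack $\sigma$ yields an accepting trajectory at level $\varepsilon+4\eta$.*

*Proof.* Each cell $I_a=[c,c']$ gives two nodes. The vertex $({\uparrow}c,r)$ stands for the interval $[c,c+r]$, and $({\downarrow}c',r)$ stands for $[c'-r,c']$. The initial vertex is $({\uparrow}c,|I_a|)$ for the start cell. We describe the rules leaving ${\uparrow}c$; those leaving ${\downarrow}c'$ are symmetric. Put
$$H(r)=[c,c+r]\cap I_a,\qquad J(r)=F_a^{\varepsilon+\eta}(H(r)).$$

*Ranges.* We cover $[0,|I_a|]$ by polynomially many ranges $[\alpha,\beta]$ with disjoint interiors. Each is either *long*, with a long report on $J(\beta)$, or *short*. A short range comes with a word $w$ and an interval $E$ such that, for all $r$ in the range:

- (a) $J(r)$ follows $w$ at level $\varepsilon+\eta$, and its images at level $\varepsilon$ have mass at most $3\mu$;
- (b) $E$ lies in no cell and contains $\min F^\varepsilon_w(J(r))$, which does not depend on $r$;
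- (c) each point of $E$ ends a trajectory from $H(\alpha+\eta)$ at level $\varepsilon+2\eta$, of length at most $T+1$, with the same set of letters as $aw$.

First split $[0,|I_a|]$ into $O(n)$ classes, on each of which $|J(r)|$ varies by a factor at most $2$. In a class, use bisection and Theorem 14 to remove an initial long range, possibly empty or the whole class. This leaves a short report at a point $\bar r$ at most $\eta$ beyond the start of the remainder. Shorten it by Lemma 16 to get $(w,E)$, and put $J^*=J(\bar r)$.

Next find by bisection a point $r'\ge\bar r$ such that $J(r')$ follows $w$ at level $\varepsilon+\eta$ and one of two things holds. Either $r'$ ends the class, or FOLLOW returns a proper prefix of $w$ at some $r''\in(r',r'+\eta]$. Output a short range ending at $r'$, with the data $(w,E)$.

In the second case, the enclosure returned contains the corresponding image of $J^*$, so it lies in no cell. Take this prefix and this enclosure as the new $(w,E)$, put $\bar r=r''$, and continue from $r'$.

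Properties (b) and (c) hold by construction. Property (a) follows from Lemmas 8 and 6, applied to $J^*$. Lemma 6 also shows that a prefix of length $t$ is returned only if $J^*_t$ is within $2|J_t^*|$ of an endpoint. The lengths of the prefixes decrease, so by Lemma 9 each class has at most $N+1$ short ranges.

Finally, cut each short range into $2k$ equal parts. By (1) and (a), the successive images of a part, under the maps that give the right endpoints, have mass at most $5\mu/(2k)$.

*Rules.* There are three kinds.

- A short range gives two rules, whose priority is the largest one in $aw$. Let $c_1$ be the least left endpoint of a cell with $c_1\ge\min E$. The first rule has range $[\alpha,\beta]$, target ${\uparrow}c_1$, and $\phi(r)=\max F_w^\varepsilon(J(r))-c_1$. Let $c_2$ be the greatest right endpoint with $c_2\le\max E$. The second rule is constant at $\alpha$, with target ${\downarrow}c_2$ and value $c_2-\min E$. A rule is omitted if its target does not exist.
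- A long range gives a constant rule at $\alpha$, with value $0$ and priority $1$, to a sink node. The sink has a constant loop at $0$. Its priority is the largest one that occurs infinitely often in the word of Lemma 15.
- If $c^+$ is the next left endpoint after $c$, there is a *silent* rule of priority $0$ to ${\uparrow}c^+$. It has range $[c^+-c,3]$ and $\phi(r)=r-(c^+-c)$.

Properties (P1) and (P3) hold, since non-constant rules keep the direction of the arrow. Property (P2) follows from (a), Lemma 7 and Proposition 11.

*Proof of item 1.* Suppose that the trajectory is at $c+r\in I_a$, uses the letter $a$, and that the path has reached $({\uparrow}c,r)$. Take a range containing $r$. The next points of the trajectory are interior to the images of $J(r)$, so their letters are forced.

For a long range, the path enters the sink with the correct priority. For a short range, the trajectory reads $aw$ and arrives at $x'\in F^\varepsilon_w(J(r))$, where it uses some cell $[d,d']$.

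If $d\ge\min E$, the first rule and silent rules lead to $({\uparrow}d,x'-d)$. Otherwise $d<\min E\le x'\le d'$. Since $E$ lies in no cell, it contains $d'$. The second rule and silent rules then lead to $({\downarrow}d',d'-x')$. Repeating this gives an accepting path.

*Proof of item 2.* Consider a step of slack $\sigma$ given by a short range. By (a), (b) and (c), every point of the target interval is within $\sigma$ of the end of a trajectory at level $\varepsilon+2\eta$. That trajectory begins in the source cell, within $\eta$ of the source interval, and its largest priority is that of the rule. Fewer than $k$ silent steps can follow, and each adds at most $\sigma$ to the distance.

Going backwards, every finite part of the path is therefore realized by a trajectory at level $\varepsilon+2\eta+k\sigma+\eta=\varepsilon+4\eta$. If the path enters a sink, continue this trajectory by Lemma 15. Otherwise, each step is realized by a segment of length at most $T+1$. Compactness then gives an infinite trajectory whose segments have the priorities of the path. ∎

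## VIII. Deciding the abstraction

**Lemma 19** (Composing a cycle). *Consider a simple cycle of non-constant rules and a rational slack $s$. Let $\Phi$ be the composition of the maps $r\mapsto\phi_i(\pi_i(r))+s$, where $\pi_i$ is the projection onto the $i$-th range. In time polynomial in the data and in $\log1/\zeta$, one can compute an interval $D$ and a polynomial $g$ with $|\Phi-g\circ\pi_D|\le\zeta$.*

*Proof.* By (P2), there is $\zeta'$ with polynomially many bits such that errors $O(\zeta')$ after each rule change $\Phi$ by at most $\zeta/2$.

Start with $D$ equal to the first range, and treat the rules in order. By bisection, shrink $D$ until its image lies in the next range. Move an endpoint only to a place whose image is within $\zeta'$ of the corresponding end of that range. Projecting the argument onto the new $D$ then changes the projected image by at most $\zeta'$. This is possible unless the projected image has length $O(\zeta')$, in which case a constant approximates $\Phi$.

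At the end, no projection acts on $D$. By (P3), the successive images of $D$ have mass at most $5\mu<1/100$. Conclude by (S2). ∎

Root isolation therefore locates the approximate fixed points of $\Phi$.

**Lemma 20** (Reachable vertices). *Given a vertex, a slack $s$ and $\delta>0$, one can compute in polynomial time values $\hat r_q\in\{-\infty\}\cup[0,\infty)$ such that:*

- *every vertex $(q,r)$ reachable with slack $s$ has $r\le\hat r_q$;*
- *every vertex $(q,r)$ with $r\le\hat r_q$ is reachable with slack $s+\delta$.*

*Proof.* We increase the $\hat r_q$, starting from the given vertex and keeping the second property. A rule is *enabled* if $\hat r_q\ge\alpha$, and *saturated* if $\hat r_q\ge\beta$. By (P1), a node has at most one enabled unsaturated rule, its *current* rule. An *event* occurs when a rule becomes enabled or saturated. There are polynomially many events.

To *fire* a rule, compute $y\in\phi(\min(\hat r_q,\beta))+s+[0,\delta/10]$. If $y\ge0$, replace $\hat r_{q'}$ by $\max(\hat r_{q'},y)$. The rule is then *done* until $\min(\hat r_q,\beta)$ increases.

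A *pass* begins by firing an enabled rule that is not done. As long as the value at the target increases and no event occurs, it fires the current rule of the target, if there is one. If it returns to a node whose current rule it has already fired, it has found a simple cycle of current rules.

In that case, let $r$ be the value at this node, and let $\Phi$ be the map of the cycle for slack $s+\delta/2$. By Lemma 19, find $r^*\ge r$ such that
$$\Phi(r^*)\le r^*+\delta/10,\qquad \Phi(z)\ge z-\delta/10\ \text{ for all } z\in[r,r^*).$$
With slack $s+\delta$, each turn from such a $z$ gains at least $\delta/3$. So $r^*$ is reachable with that slack.

Assign $r^*$ to this node. Assign to the other nodes of the cycle the values of the turn from $r^*$, rounded down by less than $\delta/4$. These dominate the old values, and all rules of the cycle are now done. This ends the pass.

A pass without an event decreases the number of enabled rules that are not done. So after polynomially many passes all enabled rules are done, which gives the first property. ∎

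**Theorem 21** (Accepting paths). *A polynomial time algorithm answers yes if there is an accepting path with slack $0$, and no if there is none with slack $\sigma$.*

*Proof.* Put $\delta=\sigma/4$, and apply Lemma 20 to the initial vertex with slack $0$. Delete the rules with $\alpha>\hat r_q$, and replace $\beta$ by $\min(\beta,\hat r_q)$ in the others. Paths with slack $0$ survive, and every vertex in a remaining range is reachable with slack $\delta$. We look for a cycle through such a vertex whose largest priority is even. There are two tests.

*Test A.* For each rule and each even priority $p\ge2$, delete the rules of higher priority. Take two copies of the nodes, and let the rules of priority $p$ lead to the second copy. Apply Lemma 20 with slack $2\delta$, from the vertex $(q,\beta)$ of the chosen rule in the first copy. Answer yes if the second copy of $q$ gets a value at least $\beta$.

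*Test B.* For each non-constant rule, start at its $\beta$ and apply it. Then keep applying the rule whose range $[\alpha,\beta)$ contains the current value, for at most $2k$ steps, computing with a slack between $\delta$ and $2\delta$.

Suppose that this closes a simple cycle through the first rule, with even largest priority. Let $\tilde\Phi$ approximate its map $\Phi$ for slack $2\delta$ to within $\delta/4$. Find the greatest $r$ in the first range with $\tilde\Phi(r)\ge r$, if any. Round it up within the range, keeping $\tilde\Phi(r)\ge r-\delta/4$. Answer yes if one turn from $r$, computed with a slack between $3\delta$ and $4\delta$, is legal and ends at or above $r$.

Either test exhibits an accepting path with slack $\sigma$. Conversely, suppose that there is one with slack $0$, and let $p$ be its largest recurring priority. Among the sources of its late steps of priority $p$, two have the same node and values within $\delta$. This gives a cycle with slack $\delta$ and largest priority $p$.

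Repeat this cycle periodically. Write $[\alpha_i,\beta_i]$ and $\phi_i$ for the data of its $i$-th rule, and $r_i$ for its $i$-th value. We may assume $\alpha_i\le r_i\le\beta_i$. Define
$$z_0=\beta_0,\qquad z_{i+1}=\min\big(\beta_{i+1},\ \phi_i(z_i)+2\delta\big).$$
By monotonicity $z_i\ge r_i$, so this is a path with slack $2\delta$. If $z_i=\beta_i$ infinitely often, then this happens twice at the same position of the cycle, and Test A succeeds.

Otherwise, let $i_0$ be the last index with $z_i=\beta_i$. All rules of the cycle are then non-constant. Suppose that two different ones, at positions $i$ and $j$, have the same source $q$. By (P1) we may assume $\beta_i\le\alpha_j$. From $(q,\beta_i)$, follow the cycle for a full turn and then on to position $j$, where $r_j\ge\beta_i$. So Test A succeeds again.

In the remaining case, the cycle is a power of a simple cycle. Start Test B at position $i_0$. Its later values lie between $r_i$ and $z_i$, hence in $[\alpha_i,\beta_i)$, so it finds this simple cycle.

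The values of the original cycle at the starts of the successive turns form a cyclic sequence. One of them, $r_*$, is thus at most the next, and $\Phi(r_*)\ge r_*+\delta$. So the test finds some $r\ge r_*$. By monotonicity the turn from $r$ is legal, and it ends at or above $\Phi(r)+\delta\ge r$. ∎

*Proof of Theorem 3.* Apply Lemma 4. For a given $\varepsilon\in[10\eta,1/R]$, apply Lemma 8 and Theorems 18 and 21. The answer yes implies $e^*\le\varepsilon+4\eta$, and the answer no implies $e^*\ge\varepsilon$. Bisection on $\varepsilon$ gives the margin to within $O(R\eta)$. We run all this with $n+O(\log R)$ in place of $n$.

There are $O(n)$ independent uses of Lemma 8, so the error probability is at most $2^{-n}$. A clock enforces the time bound if a sample is bad. For a PAM we have $V=0$, and no random point is drawn. ∎

## IX. Precision as time

Following [BB23], call a family of reachability instances $(f,x,Y)$ *polynomially robust* if there is a polynomial $p$ with the following property. Whenever the orbit of $x$ misses $Y$ in an instance of size $\ell$, every $2^{-p(\ell)}$-trajectory from $x$ misses it too.

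**Corollary 22** (Polynomially robust ⇒ PTIME or BPP, in dimension one). *On a polynomially robust family, reachability is in PTIME for one-dimensional PAMs, and in BPP for piecewise polynomial systems.*

*Proof.* The margin is either $0$ or at least $2^{-p(\ell)}$, and Theorem 3 tells which. ∎

The PSPACE-hardness result of [BB23] uses the emulation of Turing machines by PAMs, which can be carried out in the plane [KCG94]. Unless PTIME = PSPACE, it has no counterpart for PAMs of the interval.

**Corollary 23** (Polynomially robust ⇒ quickly drawable). *Fix a piecewise polynomial system $f$ and a rational point $x$. Suppose that, for some polynomial $p$ and all $m$, every $2^{-p(m)}$-trajectory from $x$ stays within $2^{-m}$ of the orbit of $x$. Then the closure of this orbit can be plotted at resolution $2^{-m}$ in randomized time polynomial in $m$ per pixel. For a PAM the algorithm is deterministic.*

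*Proof.* The margin for reaching a pixel is $0$ if the orbit meets it. It is at least $2^{-p(m+1)}$ if the orbit misses the concentric pixel of twice the radius. ∎

**Proposition 24** (Lower bounds). *Consider a one-dimensional PAM $f$, a point $x$, an interval $Y$, and $n$ in unary, all given as input.*

1. *It is PTIME-complete, under logarithmic space reductions, to distinguish "the orbit of $x$ meets $Y$" from "no $2^{-n}$-trajectory from $x$ meets $Y$".*
2. *Given also $t$ in binary, it is NP-hard to distinguish "for every $\varepsilon>0$ some $\varepsilon$-trajectory from $x$ is in $Y$ at time $t$" from "no $2^{-n}$-trajectory from $x$ is in $Y$ at time $t$".*

*Proof.* Copies of an interval can be laid side by side and rescaled, so we describe maps with finitely many modes.

For item 1, membership follows from Theorem 3. For hardness, we reduce from superincreasing knapsack, which is PTIME-complete [KR89]. It asks whether $W$ is a sum of some of the integers $w_1,\dots,w_m$, each of which exceeds the sum of the previous ones.

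Start in mode $m$ with the value $v=W$. Mode $i$ subtracts $w_i$ if $v\ge w_i-1/2$, and passes to mode $i-1$. The target is $v\le1/2$ in mode $0$. Perturbations below $1/(2m+2)$ change no test.

For item 2, we reduce from subset sum with integers $a_1,\dots,a_m$. Stage $i$ sends the state to the common endpoint of two pieces, so any perturbation can select either of them. One piece sets a counter to $0$, and the other sets it to $a_i$. The counter is decremented until it is at most $1/2$, and then the next stage begins. The last stage leads to $Y$, where $f$ is undefined.

For perturbations below $1/(2\max_i a_i+2)$, the possible arrival times are exactly the subset sums, plus a constant depending only on $m$. ∎

By item 2, unless PTIME = NP, Theorem 3 cannot be obtained by computing the set reachable at a given time. Its proof avoids this by forgetting time in Lemma 16 and in the abstraction.

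The margin is $1$-Lipschitz in $f$ for the uniform norm when the pieces are fixed. Theorem 3 therefore also applies to real coefficients given by approximations. In particular, it gives a randomized polynomial time algorithm for every logistic map, with one time bound for all parameters in $[0,4]$.

The theorem needs the explicit piecewise polynomial description. It says nothing about maps given only by a program, or about exact reachability on non-robust instances. We leave open whether Lemma 8 can be derandomized, and whether margins of planar polynomial differential equations can also be computed in polynomial time.
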